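\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hc}{\mathcal{H}}
\newcommand{\oc}{\mathcal{O}}
\newcommand{\uc}{\mathcal{U}}
\newcommand{\mc}{\mathcal{M}}
\newcommand{\tc}{\mathcal{T}}
\newcommand{\wh}{\widehat}
\newcommand{\xa}{\widehat{x}_0}
\newcommand{\xf}{\widehat{x}_f}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}

\title{Hamiltonian sufficiency in optimal control:\\ the Lipschitz condition on the field is sharp}
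\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Stefani and Zezza proved that a normal Pontryagin extremal is strongly locally optimal if it belongs to a Lipschitz field of trajectories of a super-Hamiltonian, with bi-Lipschitz projection, and an end-point condition holds. We show that the Lipschitz modulus cannot be replaced by any weaker concave one. On a fixed time interval and in state dimension at least two, \emph{every} normal extremal near which the maximised Hamiltonian is $C^{1,1}$, optimal or not, satisfies the weakened condition, with a super-Hamiltonian which is $C^1$ in the phase variables. For $C^{1,\beta}$ super-Hamiltonians, $0<\beta<1$, and $\gamma$-H\"older fields whose projection is locally bi-Lipschitz at almost every time, the same happens if $\gamma(1+\beta)<1$, while sufficiency holds if $\gamma(1+\beta)>1$. In our examples the closed-loop equation of the field has unique solutions, but Hamiltonian trajectories can branch off the field. We prove that, for a $C^1$ super-Hamiltonian, continuity of the field is enough if neither equation branches.
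\end{abstract}

\noindent\textbf{\textit{Keywords.}} Super-Hamiltonian, fields of extremals, Cartan form, strong local minima.

\noindent\textbf{\textit{MSC Classification.}} 49K15, 70H20.

\section{Introduction}

This paper asks how much regularity the Hamiltonian method for sufficiency really needs. The method descends from Weierstrass's fields of extremals. One embeds the reference extremal in a family of Hamiltonian trajectories which starts from a Lagrangian graph and projects one-to-one on the state space. The Cartan form $p\,dx-H\,dt$ is exact on the manifold swept by the family, and its primitive compares the costs of neighbouring trajectories, see \cite[Chapter 17]{AS}.

In optimal control the family is seldom smooth. Conditions placed directly on the flow appear in \cite{ASZ1}, and bang--bang and bang--singular extremals are treated in \cite{ASZ2} and \cite{PoSt}. Stefani and Zezza \cite{SZ} unified these results. They allow any \emph{super-Hamiltonian} $H\ge F_{\max}$, and propose as minimal regularity conditions that its flow and its action integrand be Lipschitz and that the projected flow be bi-Lipschitz. Recent applications of the method are in \cite{CP} and \cite{ABM}. In the parallel theory of regular synthesis \cite{PS}, a weak differentiability assumption on the family of extremals plays a similar role. All these results bound the necessary regularity from above. To our knowledge no matching lower bound has been published.

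We prove such a bound, for problems on $\R^n$, $n\ge2$, with fixed final time. Call \emph{certificate} a super-Hamiltonian, of class $C^1$ in the phase variables, together with a continuous family of its trajectories which satisfies the hypotheses of \cite[Theorem 3.10]{SZ} other than the regularity ones (Definition \ref{cert}). Uniqueness for the Hamiltonian system is not part of this notion. The results are the following.

\begin{itemize}
\item Let $\omega$ be a concave modulus with $\omega(r)/r\to\infty$ as $r\to0$. Every normal extremal near which $F_{\max}$ is $C^{1,1}$ has a certificate whose flow and inverse projection have modulus $\omega$ (Theorem \ref{main}). For these extremals the weakened condition says nothing beyond the Pontryagin Maximum Principle (PMP).

\item Suppose that $H$ is $C^{1,\beta}$, $0<\beta<1$, that the flow is $\gamma$-H\"older, and that its projection is locally bi-Lipschitz for almost every time. If $\gamma(1+\beta)>1$ the certificate proves optimality (Theorem \ref{rigid}). If $\gamma(1+\beta)<1$ every extremal as above has such a certificate (Theorem \ref{main}).

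\item The same failure occurs in the plane for $H=F_{\max}$, that is for a field of true extremals, if the data depend on time and are only $C^1$, respectively $C^{1,\beta}$, in the state (Theorem \ref{pont}).

\item The fields we construct are the unique solutions of their own closed-loop equations. If, in addition, no Hamiltonian trajectory branches off the field, then a certificate proves optimality without any modulus (Theorem \ref{rigid}).
\end{itemize}

The core of the paper is Theorem \ref{block}. It moves the zero section of $T^*\R^2$, through graphs and along Hamiltonian trajectories, onto the graph of an arbitrary smooth compactly supported $1$-form. The mechanism is that undoing a rapid shear amplifies a covector. To create a form it is therefore enough to create much smaller forms in sheared positions, and this reduction can be repeated indefinitely.

Several ideas come from elsewhere. The inequality $\gamma(1+\beta)>1$ is Young's condition \cite{Y} for the integral of $dH$ along a $\gamma$-H\"older curve; the failure of the chain rule on rougher curves goes back to Whitney \cite{W}, see also \cite{No}. Our decomposition of a form is in the spirit of Nash's corrugations \cite{Na}. Creation of a quantity out of infinitely fine scales is Depauw's mechanism \cite{D} for the transport equation, and nested, mutually cancelling shears were used for that equation by Huysmans and Titi \cite{HT}. Non-uniqueness for Sobolev Hamiltonian vector fields is studied in \cite{GS}. The last result in the list is a relative of the $C^0$ rigidity of Lagrangian submanifolds \cite{LS,HLS}, and its proof uses the Chaperon--Sikorav graph selector in the form given in \cite{R}.

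\subsection{The problem}

The final time $T>0$ is fixed. We minimise
\begin{equation}\label{obj}
J(\xi,\upsilon)=c_0(\xi(0))+c_f(\xi(T))+\int_0^T f^0(\xi(t),\upsilon(t))\,dt
\end{equation}
over the pairs satisfying
\begin{equation}\label{sys}
\dot\xi=f(\xi,\upsilon),\qquad \xi(0)\in N_0,\quad \xi(T)\in N_f,\qquad \upsilon\in L^\infty([0,T],U).
\end{equation}
The state space is $\R^n$, the sets $N_0,N_f$ are smooth embedded submanifolds, and $U\subseteq\R^d$. Except in Section \ref{secmax} the data are $C^\infty$ and autonomous, as in \cite{SZ}. An admissible trajectory is a \emph{strong local minimiser} if it minimises $J$ among the admissible trajectories which are uniformly close to it, whatever their controls.

\section{Notations and preliminary results}

A \emph{modulus} is a continuous, concave, non-decreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. Thus $\omega(r)/r$ is non-increasing. A family of maps $\phi_t$ \emph{has modulus $\omega$} if $|\phi_t(a)-\phi_t(b)|\le C\omega(|a-b|)$ locally, with $C$ independent of $t$. We identify $1$-forms on $\R^n$ with maps into $\R^n$. The symbols $\nabla$ and $D$ never involve the time derivative.

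\subsection{Hamiltonians and fields}

Write $z=(x,p)\in T^*\R^n=\R^{2n}$. By a \emph{Hamiltonian} we mean a function $H(t,z)=H_t(z)$ on a relatively open set $\oc\subseteq[0,T]\times\R^{2n}$ such that $H$ and $\nabla H$ are continuous. Its trajectories are the solutions of
\begin{equation}\label{ham}
\dot x=\partial_pH,\qquad \dot p=-\partial_xH,
\end{equation}
and the \emph{action} of a trajectory is $\int(p\cdot\dot x-H)\,dt$.

\begin{definition}\label{field}
Let $A\subseteq\R^n$ be open and $\alpha\in C^1(A)$. A \emph{field} of $H$ issuing from $\alpha$ is a continuous map $(t,a)\in[0,T]\times A\mapsto\hc_t(a)=(X_t(a),Y_t(a))$ such that every $t\mapsto\hc_t(a)$ solves \eqref{ham}, $\hc_0(a)=(a,\nabla\alpha(a))$, and every $X_t$ is injective.
\end{definition}

By invariance of domain $(t,a)\mapsto(t,X_t(a))$ is a homeomorphism onto a relatively open set $\uc\subseteq[0,T]\times\R^n$. We set
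\begin{equation}\label{theta}
\theta_t(a)=\alpha(a)+\int_0^t\bigl(Y_s(a)\cdot\dot X_s(a)-H_s(\hc_s(a))\bigr)ds
\end{equation}
and we define on $\uc$ the continuous maps
\[
P_t=Y_t\circ X_t^{-1},\qquad W_t=\theta_t\circ X_t^{-1},\qquad v_t(x)=\partial_pH_t(x,P_t(x)).
\]

\begin{definition}
The field is \emph{exact} if every $W_t$ is $C^1$ and $\nabla W_t=P_t$. It is \emph{simple} if every solution in $\uc$ of the closed-loop equation $\dot x=v_t(x)$ is an arc of some $t\mapsto X_t(a)$.
\end{definition}

For a simple field, \eqref{ham} has a well defined flow on the manifold swept by the field.

\begin{remark}\label{gauge}
Let $V(t,x)$ be smooth. By direct differentiation, $(X_t,\,Y_t+\nabla V_t\circ X_t)$ is a field of the Hamiltonian $H(t,x,p-\nabla V_t(x))-\partial_tV(t,x)$ issuing from $\alpha+V_0$. It has the same $v$, and $W$ is replaced by $W+V$. We call this operation \emph{adding $V$}.
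\end{remark}

\subsection{The maximum principle and certificates}

Let $F(x,p,u)=p\cdot f(x,u)-f^0(x,u)$ and $F_{\max}=\sup_{u\in U}F(\cdot,u)$. Fix an admissible pair $(\wh\xi,\wh\upsilon)$, with end points $\xa$ and $\xf$, and put $\wh F_t=F(\cdot,\wh\upsilon(t))$.

\begin{assumption}[Normal PMP]\label{PMP}
There is an absolutely continuous lift $\wh\lambda=(\wh\xi,\wh p)$ which, for almost every $t$, solves the Hamiltonian system of $\wh F_t$ and satisfies $\wh F_t(\wh\lambda(t))=F_{\max}(\wh\lambda(t))$. Moreover $\wh p(0)=dc_0(\xa)$ on $T_{\xa}N_0$ and $\wh p(T)=-dc_f(\xf)$ on $T_{\xf}N_f$.
\end{assumption}

Following \cite{SZ}, choose smooth functions $\alpha$ near $\xa$ and $\alpha_f$ near $\xf$ with
\begin{equation}\label{ends}
\alpha=c_0\text{ on }N_0,\quad \nabla\alpha(\xa)=\wh p(0),\qquad \alpha_f=c_f\text{ on }N_f,\quad\nabla\alpha_f(\xf)=-\wh p(T).
\end{equation}

\begin{definition}\label{cert}
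A \emph{certificate} for $\wh\lambda$ is a Hamiltonian $H$ with a field issuing from $\alpha$ such that
\begin{enumerate}[(a)]
\item $\hc_t(\xa)=\wh\lambda(t)$ for all $t$;
\item $H\ge F_{\max}$ along the field, with equality almost everywhere along $\wh\lambda$;
\item $\xf$ is a local minimiser on $N_f$ of $\Phi:=\alpha_f+W_T$.
\end{enumerate}
\end{definition}

Conditions (a) and (b) correspond to Assumption 3.5 of \cite{SZ}, and (c) is the hypothesis of its Theorem 3.10. The remaining hypotheses of that theorem concern regularity: the flow $\hc$ is well defined and Lipschitz (Assumption 3.1.1), the integrand in \eqref{theta} is Lipschitz--Carath\'eodory (Assumption 3.1.2), and $(t,a)\mapsto(t,X_t(a))$ is bi-Lipschitz (Assumption 3.7). They serve to prove exactness, after which the argument is classical.

\begin{lemma}\label{verif}
If $\wh\lambda$ has a certificate whose field is exact, then $\wh\xi$ is a strong local minimiser.
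\end{lemma}

\begin{proof}
For $x=X_t(a)$ we have
\begin{align*}
W_{t+\delta}(x)-W_t(x)&=\theta_{t+\delta}(a)-\theta_t(a)-\bigl[W_{t+\delta}(X_{t+\delta}(a))-W_{t+\delta}(x)\bigr]\\
&=-\delta H_t(x,P_t(x))+o(\delta).
\end{align*}
Hence $W\in C^1(\uc)$ and $\partial_tW=-H_t(x,P_t(x))$. Along an admissible trajectory with graph in $\uc$, (b) gives $\frac{d}{dt}W_t(\xi(t))\le f^0(\xi(t),\upsilon(t))$. Therefore $J(\xi,\upsilon)\ge\Phi(\xi(T))$, with equality for the reference pair, and (c) concludes the proof.
\end{proof}

\section{The regularity threshold of the Hamiltonian approach}

Section \ref{seccartan} gives three conditions for exactness. In Section \ref{secblock} we build fields which are not exact. In Section \ref{secloop} we use them to construct one model Hamiltonian, from which all our certificates are obtained in Section \ref{secmain}. Section \ref{secmax} concerns fields of true extremals.

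\subsection{The Cartan form}\label{seccartan}

We first recall the graph selector.

\begin{lemma}\label{selector}
Let $K$ be smooth on $\R\times\R^{2n}$, with $K$, $\nabla K$ and $D^2K$ bounded. Let $\varphi$ be smooth and Lipschitz on $\R^n$, and let $s<t$. There is a Lipschitz function $\psi$ on $\R^n$ with the following property. For every $x$, some trajectory of $K$ on $[s,t]$ goes from a point $(y,\nabla\varphi(y))$ to a point $(x,p)$, and $\psi(x)$ is $\varphi(y)$ plus its action. For almost every $x$ the trajectory can be chosen with $p=\nabla\psi(x)$.
\end{lemma}

\begin{proof}
All but the last sentence is contained in \cite[Theorem 1.6 and property (4$'$)]{R}. By Sard's theorem almost every $x$ is a regular value of the smooth map which sends $y$ to the final state. Its regular points are covered by countably many open sets on which it is a diffeomorphism. On the image of each of them, $\varphi$ plus the action is a smooth function $\psi_l$ of $x$ whose gradient is the final covector. Finally $\nabla\psi=\nabla\psi_l$ almost everywhere on $\{\psi=\psi_l\}$.
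\end{proof}

\begin{theorem}\label{rigid}
A field is exact in each of the following cases.
\begin{enumerate}[(i)]
\item The maps $\hc_t$ have modulus $r$.
\item The maps $\nabla H_t$ have modulus $r^\beta$, the maps $\hc_t$ have modulus $r^\gamma$, $\gamma(1+\beta)>1$, and $X_t^{-1}$ is locally Lipschitz for a dense set of times $t$.
\item The field is simple, and every solution of \eqref{ham} starting at time $0$ from a point $\hc_0(a)$ is an arc of $t\mapsto\hc_t(a)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For nearby $a,b\in A$ let $\Delta$ denote the value at $b$ minus the value at $a$, and a bar the mean of the two values. By \eqref{ham} and \eqref{theta},
\begin{equation}\label{trap}
\frac{d}{dt}\bigl(\Delta\theta_t-\overline{Y_t}\cdot\Delta X_t\bigr)=\overline{\nabla H_t\circ\hc_t}\cdot\Delta\hc_t-\Delta(H_t\circ\hc_t).
\end{equation}
The right hand side is $o(|\Delta\hc_t|)$ in case (i) and $O(|\Delta\hc_t|^{1+\beta})$ in case (ii), uniformly in $t$. In both cases
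\begin{equation}\label{first}
\Delta\theta_t=\overline{Y_t}\cdot\Delta X_t+o(|b-a|)\qquad\text{as }b\to a.
\end{equation}

\emph{Case (i).} By \eqref{trap} the function $\theta_t$ is locally Lipschitz, and by \eqref{first} $d\theta_t=X_t^*P_t$ almost everywhere. Let $A_0\Subset A$ be an open ball and $\psi$ a smooth $(n-1)$-form with compact support in $X_t(A_0)$. An injective map has degree $\pm1$ on $A_0$. The Stokes theorem and the degree formula for Lipschitz maps give
\[
0=\int d(\theta_t\,X_t^*\psi)=\int X_t^*(P_t\wedge\psi+W_t\,d\psi)=\pm\int(P_t\wedge\psi+W_t\,d\psi).
\]
So $dW_t=P_t$ in the sense of distributions, and then classically, because $P_t$ is continuous.

\emph{Case (ii).} If $X_t^{-1}$ is locally Lipschitz, the remainder in \eqref{first} is $o(|\Delta X_t|)$, so $\nabla W_t=P_t$. Integrated along segments, this identity passes to the limit in $t$.

\emph{Case (iii).} Let $Z$ be the set of $(t,x)\in\uc$ such that $\nabla W_t=P_t$ holds on no neighbourhood of $x$. It contains no point with $t=0$. Fix a closed ball $A_0\subset A$ with centre $a_0$ and put $\tc=\{(t,X_t(a)):t\in[0,T],\ a\in A_0\}$.

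We claim that for every $\eps\in(0,1)$ there is $\delta_0>0$ such that, if $(t,x)\in Z\cap\tc$ and $0<\delta\le\min(\delta_0,t)$, then
\begin{equation}\label{step}
(t-\delta,y)\in Z\quad\text{for some $y$ with }|y-y_0|\le\eps\delta,\qquad y_0:=x-\delta v_t(x).
\end{equation}
Put $s=t-\delta$ and suppose that $\nabla W_s=P_s$ on the ball $|y-y_0|\le\eps\delta$. Let $l$ be the affine function tangent to $W_s$ at $y_0$, and let $\varphi=l+\chi\,(W_s-l)$. Here $\chi$ is a cut-off supported in that ball, equal to $1$ on the ball of half the radius, with $|\nabla\chi|\le4/(\eps\delta)$. Then $\sup|\nabla\varphi-P_t(x)|=o(1)$ as $\delta\to0$, uniformly in $(t,x)\in\tc$.

Cut $H$ off outside a neighbourhood of the compact set $\{(t,\hc_t(a)):t\in[0,T],\ a\in A_0\}$, and extend it constantly in time beyond $[0,T]$. Let $H^\sigma$ and $\varphi^\sigma$ be mollifications of $H$ and $\varphi$, with $\sigma\le\delta$. Consider a trajectory of $H^\sigma$ on $[s,t]$ which starts on the graph of $\nabla\varphi^\sigma$ and whose final state lies in the ball $\mathbb B=\{x':|x'-x|\le\eps\delta/8\}$. Since $\nabla H^\sigma$ is uniformly bounded, the trajectory stays within $o(1)$ of $(x,P_t(x))$. For $\delta_0$ small its state velocity is therefore within $\eps/8$ of $v_t(x)$, and its initial state is within $\eps\delta/4$ of $y_0$, where $\varphi=W_s$.

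As $\sigma\to0$, such trajectories accumulate only at solutions of \eqref{ham} which start on the graph of $P_s$. Concatenation with the field on $[0,s]$ shows that these are arcs of the field. Hence the functions $\psi^\sigma$ given by Lemma \ref{selector} satisfy $\psi^\sigma\to W_t$ and $\nabla\psi^\sigma\to P_t$ in $L^\infty(\mathbb B)$. Thus $(t,x)\notin Z$, and the claim follows.

Suppose now that $(t,X_t(a_0))\in Z$. Iterate \eqref{step} with $\delta=t/k$, as long as the points obtained lie in $\tc$. They cannot reach time $0$, so we obtain a polygon whose last vertex is outside $\tc$. Let $\eps\to0$ and $k\to\infty$. A subsequence of these polygons converges to a solution of $\dot x=v_t(x)$ joining $(t,X_t(a_0))$ to the relative boundary of $\tc$. This contradicts simplicity. Since $a_0$ is arbitrary, $Z$ is empty.
\end{proof}

\subsection{Loss of exactness in the plane}\label{secblock}

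From now on we fix a pair $(\beta,\omega)$ as follows.

\begin{assumption}\label{below}
One of the following holds.
\begin{enumerate}[(I)]
\item $\beta=0$, and $\omega$ is a modulus with $\omega(r)/r\to\infty$ as $r\to0$.
\item $0<\beta<1$, and $\omega(r)=r^\gamma$ with $\gamma>0$ and $\gamma(1+\beta)<1$.
\end{enumerate}
\end{assumption}

\begin{definition}\label{class}
A Hamiltonian with a field is \emph{of class $(\beta,\omega)$} if the field is simple, the maps $\hc_t$ have modulus $\omega$, $X_t$ is locally bi-Lipschitz for almost every $t$, and
\begin{itemize}
\item in case (I), the maps $X_t^{-1}$ have modulus $\omega$;
\item in case (II), the maps $\nabla H_t$ have modulus $r^\beta$.
\end{itemize}
\end{definition}

A field is locally Lipschitz in $t$. Hence $\hc$, and in case (I) also $X^{-1}$, has modulus $\omega$ jointly in time and space.

\begin{theorem}\label{block}
Under Assumption \ref{below}, let $\Omega\subseteq\R^2$ be open, let $\eta$ be a smooth $1$-form with compact support in $\Omega$, and let $\eps>0$. There is a Hamiltonian $G$ on $[0,1]\times\R^4$, with a field on $A=\R^2$, of class $(\beta,\omega)$, such that
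\begin{enumerate}[(i)]
\item $\hc_0(a)=(a,0)$ and $\hc_1(a)=(a,\eta(a))$;
\item every trajectory of the field has zero action on $[0,1]$;
\item $|G|\le\eps$, $G_0=G_1=0$, and $G$ has compact support in $[0,1]\times\Omega\times\R^2$;
\item $P_t$ and $X_t-\id$ vanish outside a fixed compact subset of $\Omega$.
\end{enumerate}
\end{theorem}

For an exact field, (i) and (ii) would force $\eta=0$. We shall obtain the Hamiltonian from the motion of the graph, through the next lemma. The symbol $\iota$ denotes contraction.

\begin{lemma}\label{graph}
Let a $1$-form $P_t$, a vector field $v_t$ and a function $h_t$ be smooth in $(t,x)$ and satisfy
\begin{equation}\label{euler}
\partial_tP+\iota_v\,dP+dh=0.
\end{equation}
Let $G$ be smooth near the graph of $P$, with $G=h+v\cdot(p-P)+O(|p-P|^2)$. If $\dot x=v_t(x)$, then $(x(t),P_t(x(t)))$ is a trajectory of $G$.
\end{lemma}

\begin{proof}
On the graph, $\partial_pG=v$ and $\partial_xG=\nabla h-(DP)^{\mathsf T}v$. Since $\iota_vdP=(DP)v-(DP)^{\mathsf T}v$, equation \eqref{euler} reads $\partial_tP+(DP)v=-\partial_xG$.
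\end{proof}

\begin{proof}[Proof of Theorem \ref{block}]
The construction depends on a number $L\ge4$ and on positive integers $m_1,m_2,\dots$, chosen in Step 5. Define durations and frequencies by
\begin{equation}\label{param}
\tau_0=\tfrac12,\quad\tau_k=\frac{\tau_{k-1}}{12m_k},\qquad\mu_0=1,\quad\mu_k=24Lm_k\,\mu_{k-1},\qquad\text{so that}\quad2\mu_k\tau_k=(2L)^k.
\end{equation}

\emph{Step 1. The recursion.}
A \emph{task of level $k$} is a closed interval $I$ of length $\tau_k$, together with two smooth compactly supported forms $Q$ and $g\,dx_i$, $i\in\{1,2\}$. It stands for the request that $P_t$ go from $Q$ to $Q+g\,dx_i$ during $I$. The tasks of level $0$ are $([0,\frac12],0,\eta_1dx_1)$ and $([\frac12,1],\eta_1dx_1,\eta_2dx_2)$.

Let $(I,Q,g\,dx_i)$ be a task of level $k-1$. Write $m=m_k$, $\mu=\mu_k$, and let $i'$ be the index different from $i$. For $0\le j<4m$ put
\[
\phi_j=\mu x_i+\frac{j\pi}2,\qquad w_j=\frac L\mu\sin\phi_j\;e_{i'},\qquad S_j^s=\id+s\,w_j,\qquad\zeta_j=\frac{\cos\phi_j}{2Lm}\,(g\circ S_j^{-1})\,dx_{i'}.
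\]
The shears $S_j^s$ are the flow of $w_j$. They preserve area and the coordinate $x_i$. We have
\begin{equation}\label{zeta}
\zeta_j^s:=(S_j^{1-s})^*\zeta_j=\frac{\cos\phi_j}{2Lm}\,(g\circ S_j^{-s})\bigl(dx_{i'}+(1-s)L\cos\phi_j\,dx_i\bigr).
\end{equation}
Over four consecutive indices, $\cos\phi_j$ sums to $0$ and $\cos^2\phi_j$ sums to $2$. This gives the basic identity
\begin{equation}\label{decomp}
\sum_{j=0}^{4m-1}\zeta_j^0=g\,dx_i.
\end{equation}
Define
\[
Q_j=Q+\sum_{l<j}\zeta_l^0,\qquad Q_j^s=Q_j-\int_0^s\iota_{w_j}(S_j^{-\sigma})^*dQ_j\;d\sigma .
\]
By Cartan's formula $dQ_j^s=(S_j^{-s})^*dQ_j$, and
\begin{equation}\label{transp}
\partial_sQ_j^s+\iota_{w_j}dQ_j^s=0,\qquad\partial_s\zeta_j^s+\iota_{w_j}d\zeta_j^s+d(\zeta_j^s\cdot w_j)=0.
\end{equation}

Divide $I$ into $4m$ equal intervals, and the $j$-th of them into three thirds, each of length $\tau_k$.
\begin{itemize}
\item On the first third let $s=s(t)$ increase from $0$ to $1$. Put $P_t=Q_j^s$ and $h_t=0$.
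\item The middle third, with the forms $Q_j^1$ and $\zeta_j$, is a task of level $k$.
\item On the last third let $s$ decrease from $1$ to $0$. Put $P_t=Q_j^s+\zeta_j^s$ and $h_t=\dot s\,\zeta_j^s\cdot w_j$.
\end{itemize}
Here $s(t)$ is obtained by an affine change of time from one fixed smooth monotone function, constant near the ends of its interval. We call the first and last thirds \emph{moving intervals of level $k$}.

The last third starts from $Q_j^1+\zeta_j$ and ends at $Q_{j+1}$, and $Q_{4m}=Q+g\,dx_i$ by \eqref{decomp}. Hence the definitions of $P_t$ agree at all common end points. The tasks of level $k$ have total length $3^{-k}$, so the moving intervals fill $[0,1]$ up to a null set.

A shear of level $k$ moves points by at most $L/\mu_k$. All the forms above are therefore supported within distance $2L/\mu_1$ of the support of $\eta$. Fix $\chi\in C_c^\infty(\Omega,[0,1])$ equal to $1$ near the support of $\eta$. Take $m_1$ so large that $\chi=1$ on all these supports and $L\|\nabla\chi\|_\infty/\mu_1\le1/10$. On moving intervals put
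\[
v_t=\dot s\,\chi\,w_j.
\]
Then \eqref{euler} holds there, by \eqref{transp}.

\emph{Step 2. Estimates.}
Let $\|u\|_{r,k}=\max_{0\le l\le r}\mu_k^{-l}\|D^lu\|_\infty$. We write $c$ for absolute constants, and $C$ for constants which depend on $L,\eta,\chi$ but not on $k$ or on the sequence $(m_k)$. Keep the notation of Step 1. We have $|D^lS_j^s|\le2L\mu^{l-1}$ for $l\ge1$ and $|s|\le1$, while $2L\mu_{k-1}\le\mu$. The chain rule gives
\begin{equation}\label{comp}
\|u\circ S_j^s\|_{r,k}\le c\,\|u\|_{r,k-1},\qquad r\le3,\quad|s|\le1.
\end{equation}
Define the \emph{size} of our task of level $k-1$ as
\[
\mc=\|\curl Q\|_{2,k-1}+\mu_{k-1}\|g\|_{3,k-1},\qquad\text{where }dQ=(\curl Q)\,dx_1\wedge dx_2.
\]
Grouping the $\zeta_l^0$ in fours we can write
\begin{equation}\label{Qj}
Q_j=Q+\vartheta\,g\,dx_i+\frac gm\,a_1(\mu x_i)\,dx_i+\frac g{Lm}\,a_2(\mu x_i)\,dx_{i'},
\end{equation}
where $\vartheta=\lfloor j/4\rfloor/m\in[0,1]$, and $a_1,a_2$ belong to a fixed finite set of trigonometric polynomials. The derivative of $a_1$ does not occur in $\curl Q_j$. The derivative of $a_2$ occurs with the factor $g\mu/(Lm)=24\mu_{k-1}g$. Since $S_j^{-s}$ leaves functions of $x_i$ unchanged, \eqref{comp} yields
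\begin{equation}\label{curl}
\|(\curl Q_j)\circ S_j^{-s}\|_{2,k}\le c\,\mc,\qquad\mu\|\zeta_j\|_{3,k}\le\frac{c\,\mu}{Lm}\|g\|_{3,k-1}\le c\,\mc.
\end{equation}
So there is an \emph{absolute} constant $B\ge2$ such that each new task has size at most $B\mc$. Tasks of level $k$ thus have size at most $CB^k$. From now on $L\ge B^2$.

Next, $\|g\|_{3,k-1}/m\le24L\mc/\mu$. By \eqref{zeta}, \eqref{Qj} and \eqref{curl}, on the moving intervals of level $k$ in $I$,
\begin{equation}\label{rem}
\|P_t-Q-\vartheta g\,dx_i\|_{2,k}+\|\zeta_j^s\|_{2,k}\le cL\mc/\mu_k.
\end{equation}
In particular
\[
\|P_t-Q\|_\infty\le c\,\mc/\mu_{k-1},\qquad\|DP_t\|_{1,k}\le\|DQ\|_{1,k-1}+cL\mc.
\]
The first form of each new task is one of these $P_t$. By induction, and since $|\dot s|/\mu_k\le c(2L)^{-k}$, on every moving interval of level $k$ we obtain
\begin{equation}\label{est}
\|DP_t\|_{1,k}\le CB^k,\qquad\|v_t\|_{2,k}\le C(2L)^{-k},\qquad\|h_t\|_{2,k}\le C(2L)^{-k}B^k/\mu_k.
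\end{equation}
Summing over the levels, we also see that $P_t$ is bounded and that its oscillation in time, over all moving intervals contained in a task of level $k$, is at most $CB^k/\mu_k$.

\emph{Step 3. The Hamiltonian and the field.}
Fix $\Gamma\in C_c^\infty(\R^2,\R^2)$ with $\Gamma(q)=q$ near $0$. On a moving interval of level $k$ put
\[
G_t(x,p)=h_t(x)+\mu_k^{-1}\,v_t(x)\cdot\Gamma\bigl(\mu_k(p-P_t(x))\bigr),
\]
and put $G_t=0$, $v_t=0$ at all other times. By \eqref{est},
\begin{equation}\label{Gest}
\|D^rG_t\|_\infty\le C\Bigl(\frac{B^2}{2L}\Bigr)^k\mu_k^{r-1},\qquad r=0,1,2.
\end{equation}
Moreover $G$ vanishes near the ends of each moving interval. Hence $G$ and $\nabla G$ are continuous, and $|G|\le C/\mu_1\le\eps$ if $m_1$ is large.

Let $\widetilde S_j^s$ be the flow of $\chi w_j$. It preserves $x_i$, and $|\partial_{i'}(\chi w_j)|\le\frac1{10}$, $|\partial_i(\chi w_j)|\le L+\frac1{10}$. By Gronwall's lemma it is $2L$-Lipschitz for $|s|\le1$. We attach a diffeomorphism $X_I$ to each task, starting with the identity at level $0$. On the two moving intervals of index $j$ in $I$ we put $X_t=\widetilde S_j^{s(t)}\circ X_I$, and to the task between them we attach $\widetilde S_j^1\circ X_I$. Then $X_t=X_I$ at both ends of $I$. On moving intervals of level at most $k$ the maps $X_t$ and $X_t^{-1}$ are $(2L)^k$-Lipschitz.

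Put $\hc_t=(X_t,P_t\circ X_t)$. Let $I$ be a task of level $k\ge1$ with left end $t_I$, and let $t$ belong to a moving interval contained in $I$. Then $\|X_t-X_I\|_\infty\le\sum_{l>k}L/\mu_l\le1/\mu_k$, whence
\begin{equation}\label{osc}
\|\hc_t-\hc_{t_I}\|_\infty\le CB^k/\mu_k\le C\tau_k,\qquad\|X_t^{-1}-X_I^{-1}\|_\infty\le(2L)^k/\mu_k=2\tau_k.
\end{equation}
It follows that $P_t$, $X_t$ and $X_t^{-1}$ extend continuously to all $t\in[0,1]$, that every $X_t$ is a homeomorphism, and that \eqref{osc} holds on all of $I$. Every time lies either in a moving interval of level at most $k$ or in a task of level $k$. Consequently, for all $t$ and all $k\ge1$,
\begin{equation}\label{mod}
\begin{aligned}
|\hc_t(a)-\hc_t(b)|&\le CB^k\bigl((2L)^k|a-b|+1/\mu_k\bigr),\\
|X_t^{-1}(x)-X_t^{-1}(y)|&\le(2L)^k\bigl(|x-y|+2/\mu_k\bigr).
\end{aligned}
\end{equation}

\emph{Step 4. The equations hold at all times.}
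Suppose that a continuous function of time is constant on each moving interval and has oscillation at most $C\tau_k$ on each task of level $k$. Its total oscillation is at most $C3^{-k}$ for every $k$, so it is constant.

Let $\vec G=(\partial_pG,-\partial_xG)$. By Lemma \ref{graph} and \eqref{osc}, the remark just made applies to $\hc_t(a)-\int_0^t\vec G_s(\hc_s(a))\,ds$. Thus $\hc$ is a field of $G$, with closed-loop vector field $v$.

If $\dot x=v_t(x)$, then $X_t^{-1}(x(t))$ is constant on moving intervals. On a task $I$ of level $k$ the oscillation of $x$ is at most $C(2L)^{-k}\tau_k$, and $X_I^{-1}$ is $(2L)^k$-Lipschitz. By \eqref{osc} the remark applies to $X_t^{-1}(x(t))$ as well. Thus the field is simple.

On both moving intervals of index $j$ in a task $I$, the action integrand is
\[
(P_t\cdot v_t-h_t)(X_t(a))=\dot s\,(Q_j^s\cdot w_j)\bigl(\widetilde S_j^s(X_I(a))\bigr).
\]
The two integrals cancel, because $s$ runs in opposite directions. The integrand is bounded and the moving intervals have full measure, so (ii) holds. Properties (i), (iii) and (iv) hold by construction.

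\emph{Step 5. Choice of the parameters.}
In case (I) take $L=B^2$. Choose the $m_k$ successively, so large that $\omega(r)\ge(2LB)^{k+1}r$ for $r\le1/\mu_k$. For points at distance $r\in[1/\mu_{k+1},1/\mu_k]$ use \eqref{mod} with index $k+1$. Both right hand sides are at most $C(2LB)^{k+1}r\le C\omega(r)$.

In case (II) we can fix $\sigma$ with
\[
\max\Bigl\{1,\frac\gamma{1-\gamma}\Bigr\}<\sigma<\frac1\beta .
\]
For $k\ge2$ let $m_k=\lceil L^{\sigma-1}\rceil$, so that $R:=\mu_k/\mu_{k-1}$ lies between $24L^\sigma$ and $48L^\sigma$. Since $B$ does not depend on $L$, for large $L$ we have
\[
B^2R^\beta\le2L,\qquad B(2L)^\gamma\le R^{1-\gamma}.
\]
Fix such an $L$, and then $m_1$; constants may now depend on $m_1$. Interpolating in \eqref{Gest}, the $\beta$-H\"older seminorm of $\nabla G_t$ is at most $C(B^2R^\beta/2L)^k\le C$. If $(2LR)^{-k-1}<|a-b|\le(2LR)^{-k}$, then \eqref{mod} gives
\[
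|\hc_t(a)-\hc_t(b)|\le C(B/R)^k\le C(2LR)^{-\gamma k}\le C|a-b|^\gamma .\qedhere
\]
\end{proof}

\subsection{A model super-Hamiltonian}\label{secloop}

A super-Hamiltonian must touch $F_{\max}$ along the reference extremal. We therefore repeat the construction at all scales around one point, which stays at rest. In this section $n\ge2$, Assumption \ref{below} holds, and all fields are defined on $A=\R^n$.

\begin{lemma}\label{slope}
Let $b,b'\in\R$. There is a Hamiltonian $G$ on $[0,1]\times\R^{2n}$, with a field of class $(\beta,\omega)$, which takes $(a,ba)$ to $(a,b'a)$ with zero action, and such that
\[
G_0=G_1=0,\qquad|G_t(x,p)|\le\tfrac14|x|^2,\qquad X_t(0)=0,\qquad|P_t(x)|\le C|x|.
\]
\end{lemma}

\begin{proof}
We first work in the plane. Let $V$ be smooth on $\R^2\setminus\{0\}$, with $V(4x)=16V(x)$ for all $x$. Let $\Omega_r=\{r<|x|<4r\}$, where $r\in\{1,2\}$, and let $\varphi\in C_c^\infty(\Omega_r)$. Apply Theorem \ref{block} to $\eta=d\varphi$, obtaining $G,X,P$, and put $G'_t(x,p)=G_t(x,p-\nabla V(x))$. Define, with sums over $j\in\Z$,
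\begin{gather*}
G_t^\sharp(z)=\sum16^{-j}G_t'(4^jz),\qquad X_t^\sharp(a)=a+\sum4^{-j}(X_t-\id)(4^ja),\\
P_t^\sharp(x)=\nabla V(x)+\sum4^{-j}P_t(4^jx).
\end{gather*}
The $j$-th terms are supported over compact subsets of the disjoint annuli $4^{-j}\Omega_r$. The series for $G^\sharp$ and $\nabla G^\sharp$ converge locally uniformly, and $|G^\sharp|\le\eps|x|^2$ because $|x|>4^{-j}$ on the $j$-th annulus. Also $|P_t^\sharp(x)|\le C|x|$.

Over each annulus we have, by Remark \ref{gauge}, a rescaled field of $G'$. Over the separating circles and the origin, $\nabla G^\sharp=0$ and everything is at rest. Hence $\hc^\sharp=(X^\sharp,P^\sharp\circ X^\sharp)$ is a field of $G^\sharp$. It takes $(a,\nabla V(a))$ to $(a,\nabla V'(a))$ with zero action, where
\[
V'(x)=V(x)+\sum16^{-j}\varphi(4^jx).
\]
It is simple: the closed-loop vector field vanishes near each separating circle, so no solution passes from one annulus to another, and no non-constant solution meets the origin.

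To check the moduli, let $\phi$ be a map supported over $\Omega_r$ which has a modulus $\omega'$. For $j\ge0$ the map $4^{-j}\phi(4^j\cdot)$ has the same modulus with the same constant, by concavity. At two given points at most two of these maps are non-zero, and only finitely many $j<0$ matter on a bounded set. So $\sum4^{-j}\phi(4^j\cdot)$ has modulus $\omega'$. Apply this to $\nabla G_t^\sharp$, to $(X_t^\sharp)^{\pm1}-\id$ and to $\hc_t^\sharp-(\id,\nabla V)$, and note that $\nabla V$ is Lipschitz. It follows that the new pair is of class $(\beta,\omega)$.

Choose $\psi_r\in C_c^\infty(\Omega_r)$ with $\sum_{r=1,2}\sum_j\psi_r(4^jx)=1$ for $x\ne0$. Two successive stages of the above kind, with $\varphi=\frac12(b'-b)\psi_r\,x_1^2$ and $r=1,2$, replace $V$ by $V+\frac12(b'-b)x_1^2$.

In $\R^n$ start from $\frac b2|x|^2$. Perform these two stages in each of the planes $(x_1,x_2)$, $(x_2,x_3),\dots,(x_n,x_1)$ in turn, leaving the other coordinates and their covectors at rest. Run each of the $2n$ stages in time $1/(2n)$. This multiplies its Hamiltonian by $2n$, so it suffices to take $\eps=1/(8n)$.
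\end{proof}

\begin{lemma}\label{loop}
There are $\kappa>0$ and a Hamiltonian $K$ on $\R\times\R^{2n}$, with a field of class $(\beta,\omega)$, both $4$-periodic in time, such that
\[
K_t(z)\ge\kappa|z|^2,\qquad K_t(0)=0,\qquad\hc_t(0)=0,\qquad\hc_0(a)=(a,0),
\]
and the trajectory from $(a,0)$ has action $|a|^2$ over each period.
\end{lemma}

\begin{proof}
For $b\in\R$ and $\varrho\in C_c^\infty(0,1)$, the smooth Hamiltonian
\begin{equation}\label{dil}
\varrho(t)\,x\cdot(p-bx)+\varrho(t)^2|p-bx|^2\ \ge\ -\tfrac14|x|^2
\end{equation}
vanishes on the graph $p=bx$ and leaves it invariant. There $\dot x=\varrho x$, and the action is the increment of $\frac b2|x|^2$. On four consecutive unit intervals perform the moves
\[
(a,0)\longrightarrow(a/2,0)\longrightarrow(a/2,4a)\longrightarrow(a,8a)\longrightarrow(a,4a).
\]
For the first and third use \eqref{dil}, with $b=0$ and $b=8$. For the second and fourth use Lemma \ref{slope}. The resulting Hamiltonian is at least $-\frac14|x|^2$ and vanishes at integer times. The total action is $4(1-\frac14)|a|^2=3|a|^2$.

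Now add $V=-\frac t2|x|^2$, as in Remark \ref{gauge}. The new Hamiltonian $K'$ satisfies $K'\ge\frac14|x|^2$, vanishes at the origin, and equals $\frac12|x|^2$ at $t=0$ and $t=4$. Its field returns to $(a,0)$ with action $3|a|^2-2|a|^2=|a|^2$, and lies in a cone $|p|\le C|x|$. Extend both periodically.

Finally let $\Psi\ge0$ be positively homogeneous of degree $2$, smooth outside the origin, zero on $\{|p|\le(C+1)|x|\}$ and positive on $\{x=0,\ p\ne0\}$. It is of class $C^{1,1}$, and $K=K'+\Psi$ has the same field with the same action. By homogeneity, $K\ge\frac14|x|^2+\Psi\ge\kappa|z|^2$ for some $\kappa>0$.
\end{proof}

\subsection{Sharpness of the abstract sufficient conditions}\label{secmain}

\begin{theorem}\label{main}
Let $n\ge2$ and let Assumptions \ref{PMP} and \ref{below} hold. Suppose that $F_{\max}$ is of class $C^{1,1}$ near the range of $\wh\lambda$. Then, for any $\alpha$ and $\alpha_f$ satisfying \eqref{ends}, the extremal $\wh\lambda$ has a certificate of class $(\beta,\omega)$. Moreover $H\ge F_{\max}$ on a whole neighbourhood of the graph of $\wh\lambda$, and $\Phi$ is smooth, with $\nabla\Phi(\xf)=0$ and $D^2\Phi(\xf)$ positive definite.
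\end{theorem}

\begin{proof}
For almost every $t$ the function $F_{\max}-\wh F_t$ is non-negative and vanishes at $\wh\lambda(t)$. Hence $\wh\lambda$ is a $C^1$ trajectory of $F_{\max}$. Put
\[
\alpha_0(y)=\alpha(\xa+y)-\alpha(\xa)-\wh p(0)\cdot y,\qquad y=x-\wh\xi(t),\qquad q=p-\wh p(t)-\nabla\alpha_0(y).
\]
The affine function tangent to $F_{\max}$ at $\wh\lambda(t)$ is
\[
F^1_t(x,p)=F_{\max}(\wh\lambda(t))-\dot{\wh p}(t)\cdot y+\dot{\wh\xi}(t)\cdot(p-\wh p(t)).
\]
Since $\nabla\alpha_0(0)=0$, on a neighbourhood $\oc$ of the graph of $\wh\lambda$ we have $F_{\max}\le F_t^1+C_1(|y|^2+|q|^2)$ for some $C_1$. Let $K$ be given by Lemma \ref{loop}, let $k$ be a positive integer and $\nu=4k/T$. Define on $\oc$
\[
H_t(x,p)=F_t^1(x,p)+\nu K_{\nu t}(y,q).
\]
If $\nu\kappa\ge C_1$, then $H\ge F_{\max}$, with equality along $\wh\lambda$.

In the variables $(y,q)$, system \eqref{ham} is the Hamiltonian system of $\nu K_{\nu t}$, and at time $0$ the graph of $\nabla\alpha$ is $\{q=0\}$. Run the field of Lemma \ref{loop} for $k$ periods and restrict it to small initial values of $y$. We obtain a field of $H$ of class $(\beta,\omega)$, which issues from $\alpha$ and contains $\wh\lambda$.

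Along its trajectories,
\[
p\cdot\dot x-H=\bigl[\wh p\cdot\dot{\wh\xi}-F_{\max}(\wh\lambda)\bigr]+\frac d{dt}\bigl[\wh p\cdot y+\alpha_0(y)\bigr]+\bigl[q\cdot\dot y-\nu K_{\nu t}(y,q)\bigr].
\]
We have $y(T)=y(0)$, and the integral of the last bracket is $k|y(0)|^2$. Therefore
\[
W_T(\xf+y)=W_T(\xf)+\wh p(T)\cdot y+\alpha_0(y)+k|y|^2.
\]
By \eqref{ends}, $\nabla\Phi(\xf)=0$. For large $k$ the Hessian $D^2\Phi(\xf)$ is positive definite.
\end{proof}

\begin{corollary}\label{sharp}
Let $n\ge2$, and consider the statement: for every problem \eqref{obj}--\eqref{sys}, the existence of a certificate implies that $\wh\xi$ is a strong local minimiser.
\begin{enumerate}[(i)]
\item Restrict it to certificates for which $\hc_t$ and $X_t^{-1}$ have a given modulus $\omega$. It is true if and only if $\omega(r)=O(r)$ as $r\to0$.
\item Let $0<\beta<1$ and $0<\gamma\le1$. Restrict it to certificates for which $\nabla H_t$ has modulus $r^\beta$, $\hc_t$ has modulus $r^\gamma$, and $X_t$ is locally bi-Lipschitz for almost every $t$. It is true if $\gamma(1+\beta)>1$ and false if $\gamma(1+\beta)<1$.
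\end{enumerate}
\end{corollary}

\begin{proof}
The positive assertions follow from Theorem \ref{rigid} and Lemma \ref{verif}. For the negative ones, note that a modulus which is not $O(r)$ satisfies $\omega(r)/r\to\infty$. Consider the problem
\[
\text{minimise }\ \frac12\int_0^T(|\upsilon|^2-|\xi|^2)\,dt,\qquad\dot\xi=\upsilon\in\R^n,\quad\xi(0)=\xi(T)=0,\quad T>\pi.
\]
Here $F_{\max}=\frac12(|x|^2+|p|^2)$, so Theorem \ref{main} applies to $\wh\lambda=0$. On the other hand $\eps\sin(\pi t/T)e_1$ has negative cost for every $\eps\ne0$.
\end{proof}

One might hope to restore sufficiency by keeping the Lipschitz condition on the action integrand, Assumption 3.1.2 of \cite{SZ}. In dimension at least three this does not help.

\begin{corollary}\label{mayer}
Under the hypotheses of Theorem \ref{main}, in case (I), write the problem in Mayer form on $\R^{n+1}$, with $\dot x^0=f^0$, $x^0(0)=0$ and final cost $c_f+x^0$. The corresponding extremal has a certificate with a simple field, whose flow and inverse projection have modulus $\omega$, and whose action integrand vanishes identically.
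\end{corollary}

\begin{proof}
The modulus $\omega_0(r)=\sqrt{r\omega(r)}$ is again of type (I). For small $r$ we have $\omega_0(r)\ge r$, so $\omega_0(\omega_0(r))\le\omega_0(r)^2/r=\omega(r)$. Take the certificate of class $(0,\omega_0)$ given by Theorem \ref{main}.

Let $p^0<0$ be the covector of $x^0$. The new maximised Hamiltonian is $|p^0|F_{\max}(x,p/|p^0|)$, and it is dominated by $\widetilde H_t=|p^0|H_t(x,p/|p^0|)$. This function is homogeneous of degree one in the covector, so its action integrand is zero. It has the following field issuing from $\alpha(a)-a^0$:
\[
(x,p)=\hc_t(a),\qquad x^0=a^0+\theta_t(a)-\alpha(a),\qquad p^0=-1.
\]
The field is simple, since $x$ determines $x^0$ by integration. By \eqref{trap} the functions $\theta_t$ have modulus $\omega_0$. Hence the flow has modulus $\omega_0$, and the inverse projection has modulus $\omega_0\circ\omega_0$. Finally $\widetilde W_T=W_T(x)-x^0$, so the new end-point function is $\alpha_f(x)+x^0+\widetilde W_T=\Phi(x)$.
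\end{proof}

\subsection{The maximised Hamiltonian}\label{secmax}

If the data are allowed the regularity which we have allowed to $H$, the freedom of choosing a super-Hamiltonian is not needed.

\begin{theorem}\label{pont}
Under Assumption \ref{below} there is a problem
\[
\text{minimise }\int_0^4f^0(t,\xi,\upsilon)\,dt,\qquad\dot\xi=\rho(t)\upsilon,\quad\xi\in\R^2,\quad|\upsilon|\le1,
\]
with the following properties. The functions $\rho$, $f^0$ and $\partial_xf^0$ are continuous, and in case (II) $\partial_xf^0$ is locally $\beta$-H\"older in $x$, uniformly in $(t,u)$. The function $F_{\max}$ is a Hamiltonian and has a field of class $(\beta,\omega)$, issuing from $\alpha=0$ and made of normal Pontryagin extremals. No state trajectory of this field is a local minimiser between its end points, even among uniformly close controls.
\end{theorem}

\begin{proof}
Let $x^\perp=(-x_2,x_1)$. Run the construction of Theorem \ref{block} for a form $\eta$ equal to $x^\perp$ on $A=\{|x|<\frac12\}$. On a moving interval of level $k$ write $v_t=\rho(t)u_*(x)$, where $\rho=2L|\dot s|/\mu_k$ and $u_*=\pm\frac12\chi\sin\phi_j\,e_{i'}$. Put
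\[
f^0=\rho\,P_t\cdot u-h_t+\rho\mu_k^{-1}|u-u_*|^2,
\]
and let $\rho=f^0=0$ at the other times of $[0,1]$. With $q=p-P_t(x)$,
\[
F_{\max}=h_t+\rho\mu_k^{-1}\bigl(\varphi(\mu_kq+2u_*)-|u_*|^2\bigr),\qquad\varphi(y):=\max_{|u|\le1}(y\cdot u-|u|^2).
\]
The gradient of $\varphi$ is bounded and Lipschitz, and $\rho\le C(2L)^{-k}$. By \eqref{est}, both $\nabla F_{\max}$ and $\partial_xf^0$ are bounded by $C(B^2/2L)^k$ and have Lipschitz constants at most $C(B^2/2L)^k\mu_k$. The functions $F_{\max}$ and $f^0$ themselves tend to zero locally uniformly as $k\to\infty$. The stated regularity follows as it did for $G$.

For $|\mu_kq|\le1$ we have $F_{\max}=h_t+v_t\cdot q+\frac14\rho\mu_k|q|^2$. Thus $\nabla F_{\max}=\nabla G$ along the field, which is therefore a field of $F_{\max}$. Its trajectories satisfy the PMP with the control $u_*$.

On $[1,4]$ put $\rho=t-1$ and $f^0=\frac\rho2(|u|^2-|x|^2)$. In the time $\tau=\frac12(t-1)^2\in[0,\frac92]$ this is the harmonic oscillator. The field continues from $(a,a^\perp)$, $a\in A$, as the rigid rotation $dx/d\tau=u=p=x^\perp$. Add $\eps\sin(2\pi\tau/9)e_1$ to any of its state trajectories on this interval. For small $\eps\ne0$ the result is admissible and has the same end points. The control changes by $O(\eps)$, and the cost changes by $\frac98\eps^2\bigl((2\pi/9)^2-1\bigr)<0$.
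\end{proof}

\section{Final Comments}

\begin{itemize}
\item \textbf{The meaning of ``well defined''.} In \cite{SZ} the flow is required to be well defined and Lipschitz, but the proof of sufficiency uses it only as a family of solutions. Our flows are well defined on the manifolds which they sweep, because the fields are simple. Since they are not exact, Theorem \ref{rigid}(iii) shows that other Hamiltonian trajectories branch off them. For simple fields of $C^1$ Hamiltonians the conclusion is this: Lipschitz dependence suffices, uniqueness in the phase space suffices, and for $n\ge2$ no weaker modulus suffices by itself.

\item \textbf{The inverse of the projection.} For a Lipschitz field of a $C^1$ Hamiltonian, Theorem \ref{rigid}(i) replaces the bi-Lipschitz assumption by injectivity. We do not claim that the condition on $X_t^{-1}$ can be removed from Theorem \ref{rigid}(ii). Our examples satisfy that condition, so the exponent $1/(1+\beta)$ is sharp for the statement given.

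\item \textbf{Cases not covered.} We do not decide the borderline $\gamma(1+\beta)=1$ with $0<\beta<1$, because the construction loses a fixed factor at each level. The shears need two state variables, so we give no example with $n=1$. The data in Theorem \ref{main} are smooth but $H\ne F_{\max}$, while in Theorem \ref{pont} $H=F_{\max}$ but the data are not smooth. We do not address fields of true extremals for smooth data.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ABM} A. Agrachev, I. Beschastnyi and M. Motta, \emph{Singular extremals of optimal control problems with $L^1$ cost}, arXiv:2511.21527.

\bibitem{AS} A. A. Agrachev and Yu. L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

\bibitem{ASZ1} A. Agrachev, G. Stefani and P. Zezza, \emph{A Hamiltonian approach to strong minima in optimal control}, in Differential Geometry and Control, Proc. Sympos. Pure Math. 64, AMS, 1999, 11--22.

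\bibitem{ASZ2} A. Agrachev, G. Stefani and P. Zezza, \emph{Strong optimality for a bang-bang trajectory}, SIAM J. Control Optim. 41 (2002), 991--1014.

\bibitem{CP} F. Chittaro and L. Poggiolini, \emph{Singular extremals in $L^1$ optimal control problems: sufficient optimality conditions}, arXiv:2101.11281.

\bibitem{D} N. Depauw, \emph{Non unicit\'e des solutions born\'ees pour un champ de vecteurs BV en dehors d'un hyperplan}, C. R. Math. Acad. Sci. Paris 337 (2003), 249--252.

\bibitem{GS} V. Giri and M. Sorella, \emph{Non-uniqueness of integral curves for autonomous Hamiltonian vector fields}, arXiv:2108.05050.

\bibitem{HLS} V. Humili\`ere, R. Leclercq and S. Seyfaddini, \emph{Coisotropic rigidity and $C^0$-symplectic geometry}, Duke Math. J. 164 (2015), 767--799.

\bibitem{HT} L. Huysmans and E. S. Titi, \emph{Non-uniqueness and inadmissibility of the vanishing viscosity limit of the passive scalar transport equation}, arXiv:2307.00809.

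\bibitem{LS} F. Laudenbach and J.-C. Sikorav, \emph{Hamiltonian disjunction and limits of Lagrangian submanifolds}, Internat. Math. Res. Notices (1994), 161--168.

\bibitem{Na} J. Nash, \emph{$C^1$ isometric imbeddings}, Ann. of Math. 60 (1954), 383--396.

\bibitem{No} A. Norton, \emph{A critical set with nonnull image has large Hausdorff dimension}, Trans. Amer. Math. Soc. 296 (1986), 367--376.

\bibitem{PS} B. Piccoli and H. J. Sussmann, \emph{Regular synthesis and sufficiency conditions for optimality}, SIAM J. Control Optim. 39 (2000), 359--410.

\bibitem{PoSt} L. Poggiolini and G. Stefani, \emph{Bang-singular-bang extremals: sufficient optimality conditions}, J. Dyn. Control Syst. 17 (2011), 469--514.

\bibitem{R} V. Roos, \emph{Variational and viscosity operators for the evolutive Hamilton--Jacobi equation}, arXiv:1801.09889.

\bibitem{SZ} G. Stefani and P. Zezza, \emph{A Hamiltonian approach to sufficiency in optimal control with minimal regularity conditions: Part I}, arXiv:1507.03794.

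\bibitem{W} H. Whitney, \emph{A function not constant on a connected set of critical points}, Duke Math. J. 1 (1935), 514--517.

\bibitem{Y} L. C. Young, \emph{An inequality of the H\"older type, connected with Stieltjes integration}, Acta Math. 67 (1936), 251--282.

\end{thebibliography}

\end{document}
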